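# Two Random Observations Give a Polynomial Rate of Learning in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast Bayesian agents who act in sequence learn a binary state from a few past actions. For private beliefs with polynomial tails of order $K$, Lobel, Acemoglu, Dahleh and Ozdaglar [1] bounded the error probability of agent $n$ by $O(n^{-1/(K+1)})$ when each agent observes the latest action, and by $O((\log n)^{-1/(K+1)})$ when each observes one random past action. We first replace $K+1$ by $K-1$ in both bounds and prove that this is optimal. Our main result is that a second random observation turns the logarithmic rate into a polynomial one, for every symmetric signal structure with polynomial tails. When the tails are heavy enough, we determine the exact rate $n^{-\beta}$, where $\beta\in(0,2)$ solves an explicit fixed-point equation. Repeated sampling of the same individuals is therefore compatible with fast learning, and even with a finite expected number of mistakes.

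## I. Introduction

This paper concerns the speed of sequential Bayesian learning. Agents guess an unknown binary state one after another, each using a private signal and some earlier guesses. If private beliefs are unbounded, the probability $e_n$ that agent $n$ is wrong tends to zero on a large class of networks [2].

Lobel, Acemoglu, Dahleh and Ozdaglar [1] quantified this convergence for private beliefs with polynomial tails of order $K$. They proved $e_n=O(n^{-1/(K+1)})$ under *immediate neighbor sampling*, where each agent sees the preceding action. They proved $e_n=O((\log n)^{-1/(K+1)})$ under *random sampling*, where each agent sees one uniformly chosen past action. They attributed the gap to the fact that random sampling returns to every individual infinitely often.

We consider these two topologies together with *pair sampling*, in which each agent sees two uniformly chosen past actions. Here too, every individual is sampled infinitely often. We prove the following.

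- With one observation, under the hypotheses of [1], the bounds improve to $O(n^{-1/(K-1)})$ and $O((\log n)^{-1/(K-1)})$. Both are attained whenever the tail order is exact (Proposition 1).
- With pair sampling and symmetric signals, $e_n=O(n^{-c_0\gamma^2/K})$. Here $c_0>0$ is an absolute constant and $\gamma$ is the total variation distance between the two signal distributions. When the tail order is exact, no exponent above $1/(K-1)$ is possible (Proposition 2).
- In the same setting, we identify an exponent $\beta\in(0,2)$ that depends on the whole signal distribution. If the tail order is exact and $(K-1)(\beta+\min\{\beta,1\})<1$, then $e_n=\Theta(n^{-\beta})$. For any exact order, the only possible limit of $\log(1/e_n)/\log n$ is $\min\{\beta,1/(K-1)\}$ (Propositions 2 and 3).

A second observation helps because an agent who sees conflicting actions has reason to use a signal of ordinary strength. There are two obstacles to turning this into a rate. The sampled actions are correlated, and in a wrong herd they rarely conflict. Also, an agent knows whom he observes, so he might resolve conflicts by deferring to the later action, which gives a correct minority no advantage. We show that such deference is limited by a monotone quantity of polynomial growth. We then bound the growth of a correct minority from below by a deterministic sequence.

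The importance of sampling at least two actions was identified by Banerjee and Fudenberg [3] in a model with a continuum of agents, where samples are independent given the state. Smith and Sørensen [10] study learning from unordered random samples with discrete agents. Hann-Caruthers, Martynov and Tamuz [5] analyze the speed of learning when all past actions are observed. Rosenberg and Vieille [9] characterize when the expected number of mistakes is finite, both under full observation and under immediate neighbor sampling. For symmetric tails of exact order $K$, their condition is $K<2$. The exponent $1/(K-1)$ reflects that threshold, and we claim no novelty for Proposition 1 in the symmetric case. Brandl, Huang and Jain [4] show that no disclosure of past actions makes the expected number of mistakes finite when $K\ge2$. Sugano [11] designs deterministic networks on which the error falls faster than any power of $1/\log n$, even with bounded signals. We know of no earlier polynomial bound on the equilibrium error when discrete agents draw uniform samples of fixed size from the whole past.

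Section II describes the model and the equilibrium. Section III proves the rates, Section IV applies them to a family of signals, and Section V lists what remains open.

## II. Model

We use the model of [1]. The state $\theta$ is uniform on $\{0,1\}$. Agents $n=1,2,\dots$ choose actions $x_n\in\{0,1\}$ in turn, each minimizing $e_n=P(x_n\ne\theta)$. Agent $n$ sees a signal $s_n$, a set $B(n)\subseteq\{1,\dots,n-1\}$, and the action of each member of $B(n)$.

Given $\theta$, the signals are independent with law $F_\theta$, where $F_0$ and $F_1$ are distinct and mutually absolutely continuous. The sets $B(n)$ are independent of one another, of the state and of the signals. Only agent $n$ sees $B(n)$. We always have $B(1)=\emptyset$ and $B(2)=\{1\}$. For $n\ge3$, the set $B(n)$ is $\{n-1\}$ under immediate neighbor sampling, a uniform singleton under random sampling, and a uniform two-element set under pair sampling.

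Let $\ell=dF_0/dF_1$. The private belief is $1/(1+\ell(s_n))$, and $G_\theta$ is its distribution function in state $\theta$. We assume that $G_\theta$ is continuous and that $0<G_\theta(r)<1$ for $0<r<1$. By induction on $n$, ties have probability zero, the equilibrium is unique up to null events, and every finite action sequence has positive probability in each state.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the signal structure and on parameters that have been fixed.

For $y>0$, define
$$a(y)=F_0(\ell<y),\qquad b(y)=F_1(\ell<y),\qquad g(y)=b(y)-\frac{a(y)}y=\int(1-\ell/y)^+\,dF_1 .$$
These functions are continuous, nondecreasing, valued in $[0,1]$, and tend to zero as $y\to0$. For $u,v>0$, let
$$\Psi(u,v)=\max_A\{uF_1(A)-vF_0(A)\}=u\,g(u/v).\tag{1}$$
The maximum is attained at $A=\{\ell<u/v\}$. The function $\Psi$ is nonincreasing in $v$, and nondecreasing and 1-Lipschitz in $u$.

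The total variation distance is $\gamma=g(1)\in(0,1)$. Since an agent can rely on his signal alone, $e_n\le e_1=(1-\gamma)/2$. Taking $A=\{\ell<1\}$ in (1) gives the last inequality in
$$b(y)\ge b(y)-a(y)\ge g(y)\ge\gamma-(1/y-1),\qquad 0<y\le1.\tag{2}$$

**Definition 1:** The signal structure is *symmetric* if $G_1(r)=1-G_0(1-r)$ for all $r$.

Under symmetry, $b(1/y)=1-a(y)$ and $a(1)=1-b(1)=e_1$. The ratio $a(y)/b(y)$ is the $F_1$-mean of $\ell$ given $\ell<y$, so it is nondecreasing. Hence
$$a(y)\le e_1,\qquad b(y)\le1-e_1,\qquad a(y)\le(1-\gamma)b(y),\qquad 0<y\le1.\tag{3}$$

We now describe the equilibrium under pair sampling with symmetric signals, which is the setting of all the lemmas below. By induction, the law of $(x_n)$ in state 0 is the law of $(1-x_n)$ in state 1. In this setting we therefore condition on $\theta=1$, so that action 1 is correct.

For $j<i$, let $\pi_{ij}^{xx'}=P(x_i=x,\,x_j=x')$, and put
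$$y_{ij}=\pi_{ij}^{01}/\pi_{ij}^{10},\qquad y'_{ij}=\pi_{ij}^{00}/\pi_{ij}^{11}.$$
An agent who observes $(x_i,x_j)=(x,x')$ chooses 1 when $\ell<\pi_{ij}^{xx'}/\pi_{ij}^{1-x,1-x'}$. This rule does not depend on his own index. He is correct with probability $R_{ij}(x,x')$, where
$$\begin{aligned}R_{ij}(0,0)&=b(y'_{ij}),&R_{ij}(0,1)&=b(y_{ij}),\\ R_{ij}(1,0)&=1-a(y_{ij}),&R_{ij}(1,1)&=1-a(y'_{ij}).\end{aligned}\tag{4}$$

Let $q_n=P(x_n=1\mid x_1,\dots,x_{n-1})$ and $N_n=\binom{n-1}2$. For $n\ge3$,
$$q_n=\frac1{N_n}\sum_{j<i<n}R_{ij}(x_i,x_j).\tag{5}$$
Thus, along every history,
$$N_iq_i\ge N_jq_j\quad\text{and}\quad N_i(1-q_i)\ge N_j(1-q_j),\qquad 3\le j\le i.\tag{6}$$
Write $H_j=E[(1-q_j)^2]$, so that $H_j\ge e_j^2$. By (6),
$$\pi_{ij}^{00}=E[(1-q_i)(1-x_j)]\ge\frac{N_j}{N_i}H_j,\qquad3\le j<i.\tag{7}$$
When agent $n$ is under discussion, $\langle\cdot\rangle$ denotes the average over $j=1,\dots,n-1$.

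**Lemma 1:** For $n\ge2$,
$$e_{n+1}=e_n-\frac2n\left\langle\Psi(\pi_{nj}^{01},\pi_{nj}^{10})+\Psi(\pi_{nj}^{00},\pi_{nj}^{11})\right\rangle.\tag{8}$$
The sequence $e_n$ decreases to zero, and for $j<i$,
$$y_{ij}\le1,\qquad\pi_{ij}^{11}\ge\gamma,\qquad\pi_{ij}^{00}\le y'_{ij}\le\min\{1,e_i/\gamma\}.\tag{9}$$

*Proof:* By (1) and (4), an agent who observes $\{n,j\}$ errs with probability $e_n$ minus the two $\Psi$ terms in (8). Agent $n+1$ samples agent $n$ with probability $2/n$. Otherwise he faces the same problem as agent $n$. This proves (8), and hence monotonicity.

The bounds (9) follow from $\pi_{ij}^{10}-\pi_{ij}^{01}=e_j-e_i\ge0$ and $\pi_{ij}^{11}-\pi_{ij}^{00}=1-e_i-e_j\ge\gamma$.

If $e_n$ had a positive limit, (7) would give $\pi_{nj}^{00}\ge c$ for large $n$ and $n/2\le j<n$. Then (8) would give $e_n-e_{n+1}\ge c/n$, which is impossible. ■

## III. Rate of Convergence

We begin with the tail condition used in the proofs of [1], and a two-sided version of it.

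**Definition 2:** The private beliefs have *polynomial tails of order $K$* if
$$\min\{G_1(r),\,1-G_0(1-r)\}\ge cr^K$$
for all small $r>0$. The order is *exact* if $G_1(r)=\Theta(r^{K_0})$ and $1-G_0(1-r)=\Theta(r^{K_1})$ as $r\to0$, with $K=\max\{K_0,K_1\}$.

Since $G_1(r)\le\frac r{1-r}G_0(r)=o(r)$, and likewise for the other tail, these orders exceed 1. We write $\kappa=K-1$.

Note that $a(y)=1-G_0(1-\frac y{1+y})$ and $g(y)\ge\frac12b(y/2)\ge a(y/2)/y$. Polynomial tails therefore give
$$b(y)\ge g(y)\ge cy^\kappa,\qquad0<y\le1.\tag{10}$$
A dyadic decomposition gives $b(y)\le\sum_{k\ge0}2^{k+1}a(2^{-k}y)/y$. So if the order is exact,
$$a(y)\ge cy^{K_1},\qquad b(y)\le Cy^{K_1-1},\qquad0<y\le1.\tag{11}$$

The first result refines the recursive argument of [1]. It does not require symmetry.

**Proposition 1:** Let the private beliefs have polynomial tails of order $K$. Then $e_n=O(n^{-1/(K-1)})$ under immediate neighbor sampling, and $e_n=O((\log n)^{-1/(K-1)})$ under random sampling. If the order is exact, both statements hold with $\Theta$ in place of $O$.

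*Proof:* Let $u=u_n=P(x_n=1\mid\theta=0)$ and $v=v_n=P(x_n=0\mid\theta=1)$. Put $y=v/(1-u)$ and $y^*=u/(1-v)$. Since $u+v\le1-\gamma$, both ratios are at most 1, with $v\le y\le v/\gamma$ and $u\le y^*\le u/\gamma$.

Let $a^*,b^*,g^*$ be the analogues of $a,b,g$ with the states exchanged. An agent who observes only $x_n$ has conditional error probabilities
$$u'=u-u\,b^*(y^*)+(1-u)a(y),\qquad v'=v-v\,b(y)+(1-v)a^*(y^*).$$
Moreover,
$$(u_{n+1},v_{n+1})=(1-h_n)(u,v)+h_n(u',v'),$$
where $h_n=1$ under immediate neighbor sampling and $h_n=1/n$ under random sampling.

By (10), $u'+v'=u+v-u\,g^*(y^*)-v\,g(y)\le u+v-c(u+v)^K$. Hence $e_{n+1}\le e_n(1-ch_ne_n^\kappa)$, which implies $e_{n+1}^{-\kappa}\ge e_n^{-\kappa}+ch_n$. Summing gives both upper bounds.

Now let the order be exact, and label the states so that $K=K_0$. By (11), there is a constant $\mu>0$ with $(1-u)a(y)=v\,a(y)/y\ge\mu v\,b(y)$. The starred version of (11) gives $b^*(y^*)\le Cu^\kappa$. Therefore $\Phi_n=u_n+\mu v_n$ satisfies
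$$\Phi_{n+1}\ge\Phi_n(1-Ch_n\Phi_n^\kappa).$$
Since $\Phi_n\to0$, we get $\Phi_{n+1}^{-\kappa}\le\Phi_n^{-\kappa}+Ch_n$ for large $n$. Summing and using $\Phi_n=\Theta(e_n)$ gives the lower bounds. ■

For the rest of this section, agents use pair sampling and the signals are symmetric with polynomial tails of order $K$. Set
$$\rho=\gamma/100,\qquad\lambda=\gamma^2/1000.$$
Call agent $i\ge3$ *regular* if $g(y_{ij})\ge\gamma/2$ whenever $(1-\rho)i\le j<i$. An observer who sees a regular agent disagree with a recent predecessor gives substantial weight to his own signal. The next lemma shows that most agents are regular, on a logarithmic scale.

**Lemma 2:** For all large $n$,
$$\sum_{3\le i\le n,\ i\text{ not regular}}\frac1i\le\frac18\log n.$$

*Proof:* Let $U_n=N_n^2E[q_n(1-q_n)]$. By (6), this sequence is nondecreasing, and $0<U_3\le U_n\le n^4$. For $3\le j<i$, (6) also gives
$$\pi_{ij}^{01}=E[(1-q_i)x_j]\ge\frac{U_j}{N_iN_j}$$
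and
$$\pi_{ij}^{10}-\pi_{ij}^{01}=E[q_i(1-q_j)-q_j(1-q_i)]\le\frac{U_i-U_j}{N_iN_j}.$$
Hence $1/y_{ij}\le U_i/U_j$. By (2), an agent $i$ who is not regular has $U_i/U_{\lceil(1-\rho)i\rceil}>1+\gamma/2$. On the other hand,
$$\sum_{i=3}^n\frac1i\log\frac{U_i}{U_{\lceil(1-\rho)i\rceil}}\le\sum_{k=3}^{n-1}\log\frac{U_{k+1}}{U_k}\sum_{k<i\le k/(1-\rho)}\frac1i\le\log\frac1{1-\rho}\,\log\frac{n^4}{U_3}.$$
The result follows from $\log\frac1{1-\rho}\le\gamma/99$ and $\log(1+\gamma/2)\ge2\gamma/5$. ■

Let $f_m$ be the minimum of $q_m$ over all histories. Let $w_n=\langle\pi_{nj}^{00}\rangle/e_n$, which is the expected fraction of wrong predecessors given that agent $n$ is wrong. The following lemma is the main step. It shows that a small guaranteed chance of acting correctly at one date suffices to dissolve a wrong herd in polynomial time.

**Lemma 3:** Fix $\delta\in(0,1)$. For every sufficiently large $m$ with $f_m\ge m^{\delta-1}$,
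$$e_n\le2n^{-\lambda/2}\quad\text{and}\quad w_n\le4n^{-\lambda/2}\qquad\text{whenever }m^{8/\lambda}\le n\le\exp(m^{\delta/4}).$$

*Proof:* We construct a deterministic sequence $\phi_n$ and show that $q_n\ge\phi_n$ with high probability. All the estimates hold once $m$ exceeds a threshold that depends only on $\delta$ and the signal structure.

*Step 1: The sequence.* Put
$$\varepsilon=\lambda/16,\qquad M=\lceil2/\varepsilon\rceil m,\qquad\phi_*=\tfrac12m^{\delta-1}N_m/N_M.$$
Then $cm^{\delta-1}\le\phi_*\le1/2$. By (6), $q_n\ge2\phi_*$ for $m\le n\le M$ along every history.

Let $\phi_n=0$ for $n<m$ and $\phi_n=\phi_*$ for $m\le n\le M$. For $n\ge M$, let
$$\frac{\phi_{n+1}}{1-\phi_{n+1}}=\left(1+\frac1n\right)^{\pm\lambda}\frac{\phi_n}{1-\phi_n},$$
with the plus sign if $n$ is regular and the minus sign otherwise. Both $\log\phi$ and $\log(1-\phi)$ are 1-Lipschitz functions of the log odds. Hence
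$$\frac{\phi_j}{\phi_n},\ \frac{1-\phi_j}{1-\phi_n}\in\left[(j/n)^\lambda,(n/j)^\lambda\right],\qquad m\le j\le n.\tag{12}$$
For $n\ge M$, Lemma 2 gives $1-\phi_n\le\phi_*^{-1}(M/n)^\lambda n^{\lambda/4}$. Therefore
$$1-\phi_n\le m^2n^{-3\lambda/4}\qquad\text{for all }n\ge1,\tag{13}$$
since the right side exceeds 1 when $n<M$.

*Step 2: Comparison with independent actions.* Realize the actions as $x_n=\mathbf 1\{\omega_n\le q_n\}$, with $\omega_n$ independent and uniform on $(0,1)$. The variables $\zeta_n=\mathbf 1\{\omega_n\le\phi_n\}$ are independent.

Write $a_{ij}=a(y_{ij})$, $b_{ij}=b(y_{ij})$ and $\tau_{ij}=a(y'_{ij})$, and define
$$\tilde R_{ij}(x,x')=x+b_{ij}(1-x)x'-a_{ij}x(1-x')-\tau_{ij}x.$$
By (3), (4) and (9), on $\{0,1\}^2$ this function is nondecreasing in each argument and satisfies $0\le\tilde R_{ij}\le R_{ij}$. For $n\ge M$, put
$$Z_n=\frac1{N_n}\Big(2\phi_*N_M+\sum_{M\le i<n}\ \sum_{j<i}\tilde R_{ij}(\zeta_i,\zeta_j)\Big).$$
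Let $\mathcal A_n$ be the event that $Z_k\ge\phi_k$ for all $M\le k\le n$. If $k\ge M$ and $x_j\ge\zeta_j$ for all $j<k$, then (5) gives $q_k\ge Z_k$. By induction, on $\mathcal A_n$ we have $x_k\ge\zeta_k$ for all $k\le n$.

Let $\nu_n=\phi_n(1-\phi_n)$. We prove by induction that
$$E[Z_n]\ge\phi_n+\varepsilon\nu_n,\qquad M\le n\le\exp(m^{\delta/4}).\tag{14}$$
This holds at $n=M$. In Steps 3 and 4, assume that it holds from $M$ up to some $n$ in this range.

*Step 3: Concentration.* We use the splitting argument of Hoeffding [6] and Janson [7]. Let $M\le k\le n$. The variable $N_kZ_k$ is a sum of terms in $[0,1]$ indexed by the pairs $j<i<k$, where the terms with $i<M$ equal $2\phi_*$.

Split the pairs into $k$ classes according to $i+j$ modulo $k$. Pairs in one class are disjoint, so their terms are independent. For $X\in[0,1]$ and $t\ge0$, convexity gives $E[e^{-tX}]\le\exp(-(1-e^{-t})E[X])$. Hölder's inequality across the classes then yields
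$$E\left[e^{-tN_kZ_k/k}\right]\le\exp\left(-(1-e^{-t})N_kE[Z_k]/k\right).$$
Take $t=\varepsilon(1-\phi_k)/2$ and use $1-e^{-t}\ge t-t^2/2$. Markov's inequality and (14) give
$$P(Z_k<\phi_k)\le\exp\left(-\frac{\varepsilon^2N_k}{4k}\phi_k(1-\phi_k)^2\right)\le\exp\left(-cm^\delta\sqrt{k/M}\right).$$
The second inequality uses $\phi_k(1-\phi_k)^2\ge\frac14\phi_*(M/k)^{3\lambda}$, which follows from (12). Summing over $k$, we obtain
$$P(\mathcal A_n^c)\le e^{-m^{\delta/2}},\qquad e_n\le1-\phi_n+P(\mathcal A_n^c)\le2(1-\phi_n).\tag{15}$$
The last inequality holds because $1-\phi_n\ge\frac12n^{-\lambda}$ and $\log n\le m^{\delta/4}$.

*Step 4: The induction step.* By independence,
$$E[Z_{n+1}]=\left(1-\frac2n\right)E[Z_n]+\frac2n(\phi_n+\nu_nd_n),$$
where
$$d_n=\left\langle b_{nj}\frac{\phi_j}{\phi_n}-a_{nj}\frac{1-\phi_j}{1-\phi_n}\right\rangle-\frac{\langle\tau_{nj}\rangle}{1-\phi_n}.$$
By (9), $\tau_{nj}\le a(e_n/\gamma)\le(e_n/\gamma)\,b(e_n/\gamma)$. By (15) and Lemma 1, the last fraction is therefore at most $(2/\gamma)\,b(e_m/\gamma)\le\varepsilon$.

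In the first average, the indices $j<m$ contribute at least $-2(m/n)(n/M)^\lambda\ge-\varepsilon$, by (12).

For $j\ge m$, put $D_j=(n/j)^\lambda-(j/n)^\lambda$. By (12) and (3), the term with index $j$ is at least
$$b_{nj}-a_{nj}-b_{nj}D_j\ \ge\ b_{nj}(\gamma-D_j)\ \ge\ -\frac{D_j^2}{4\gamma}.\tag{16}$$
The total loss from these bounds is at most
$$\frac{2}{4\gamma}\int_0^1(t^{-\lambda}-t^\lambda)^2\,dt=\frac{4\lambda^2}{\gamma(1-4\lambda^2)}\le\varepsilon.$$

If $n$ is regular, we can do better for the indices $j\ge(1-\rho)n$. These exceed $m$ and form a fraction at least $\rho/2$ of all indices. For each of them, (2) shows that the left side of (16) is at least $\gamma/2-2\lambda\ge\gamma/4$. Together they contribute at least $\rho\gamma/8=5\lambda/4$.

Since $4\varepsilon=\lambda/4$, we have $d_n-\varepsilon\ge\lambda$ if $n$ is regular, and $d_n-\varepsilon\ge-\lambda/4$ in any case. Thus
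$$E[Z_{n+1}]-(\phi_n+\varepsilon\nu_n)\ \ge\ \frac{2\nu_n}n(d_n-\varepsilon)\ \ge\ \begin{cases}2\lambda\nu_n/n&\text{if $n$ is regular},\\-\lambda\nu_n/(2n)&\text{otherwise}.\end{cases}$$
The derivative of $\phi+\varepsilon\phi(1-\phi)$ with respect to the log odds is $\phi(1-\phi)(1+\varepsilon(1-2\phi))$. By the mean value theorem,
$$(\phi_{n+1}+\varepsilon\nu_{n+1})-(\phi_n+\varepsilon\nu_n)=\pm\chi\lambda\nu_n/n$$
for some $\chi\in[1/2,2]$, with the sign chosen in Step 1. Comparing the last two displays completes the induction. So (14) and (15) hold throughout the stated range.

*Step 5: Conclusion.* Let $m^{8/\lambda}\le n\le\exp(m^{\delta/4})$. Then $m^2\le n^{\lambda/4}$, so (13) and (15) give $e_n\le2n^{-\lambda/2}$.

Averaging (13) gives $\langle1-\phi_j\rangle\le2n^{-\lambda/2}$. By Hoeffding's inequality,
$$P\left(\langle1-\zeta_j\rangle>3n^{-\lambda/2}\right)\le e^{-2(n-1)n^{-\lambda}}\le e^{-\sqrt n}.$$
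Since $x_j\ge\zeta_j$ on $\mathcal A_n$,
$$w_ne_n=E\big[(1-x_n)\langle1-x_j\rangle\big]\le3n^{-\lambda/2}e_n+e^{-\sqrt n}+e^{-m^{\delta/2}}.$$
The last two terms sum to at most $n^{-3}$, while (6) gives $e_n\ge e_3n^{-2}$. Hence $w_n\le4n^{-\lambda/2}$. ■

To apply Lemma 3, we need a lower bound on $f_m$. If errors are still common, two agreeing actions are not conclusive, and a strong signal can overturn them.

**Lemma 4:** For all large $k$,
$$f_{2k}\ge c\,\big(\max\{H_k,\ e_{2k}/k\}\big)^\kappa.$$

*Proof:* Let $k\le j<i<2k$. By (6) and (7), $\pi_{ij}^{00}\ge cH_k$.

If $x_j=0$, each of the $j-1$ terms $R_{jl}(x_j,x_l)$ with $l<j$ in the formula (5) for $q_i$ is at most $1-e_1$. Hence
$$\pi_{ij}^{00}\ge e_je_1(j-1)/N_i\ge c\,e_{2k}/k.$$
By (4), (9) and (10), $R_{ij}(0,0)\ge c(\max\{H_k,e_{2k}/k\})^\kappa$. The same lower bound holds for $R_{ij}(1,1)$, which is at least $1/2$.

In any history, at least half of the agents $k,\dots,2k-1$ take the same action. The pairs among them form a fraction at least $c$ of all $N_{2k}$ pairs. The claim follows from (5). ■

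**Proposition 2:** Let agents use pair sampling, and let the signals be symmetric with polynomial tails of order $K$. Then
$$P(x_n\ne\theta)=O\left(n^{-\gamma^2/(32000K)}\right).$$
If the order is exact, then $\limsup_n n^{1/(K-1)}P(x_n\ne\theta)>0$.

*Proof:* For large $n$, let $k=\lfloor n^{\lambda/8}/2\rfloor$ and $m=2k$. Then $m^{8/\lambda}\le n\le\exp(m^{1/8})$.

If $e_k\le k^{-1/(4K)}$, monotonicity gives $e_n\le Cn^{-\lambda/(32K)}$. Otherwise $H_k\ge k^{-1/(2K)}$, and Lemma 4 gives $f_m\ge ck^{-\kappa/(2K)}\ge m^{-1/2}$. Lemma 3 with $\delta=1/2$ then gives $e_n\le2n^{-\lambda/2}$. This proves the upper bound.

For the second claim, we use the standard device of following the history in which everyone is wrong (see, e.g., [8]). Suppose that $e_n=o(n^{-1/\kappa})$. Along that history, (9) and (11) give
$$q_k=\frac1{N_k}\sum_{j<i<k}b(y'_{ij})\le\frac C{N_k}\sum_{i<k}i\,e_i^\kappa=o(1/k).$$
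Also $q_k<1$ for every $k$. Hence $e_n\ge\prod_{k\le n}(1-q_k)=n^{-o(1)}$, a contradiction. ■

We now identify the exponent. Let $\beta$ be the solution of
$$\beta=2\int_0^1g(t^\beta)\,dt.\tag{17}$$
The right side is continuous and nonincreasing in $\beta\ge0$, and it equals $2\gamma$ at $\beta=0$. So the solution exists and is unique, with $0<\beta\le2\gamma<2$.

**Lemma 5:** For $n\ge k\ge4$,
$$c\,n^{-\beta}\exp\Big(-C\sum_{i<n}\frac{g(e_i/\gamma)}i\Big)\ \le\ e_n\ \le\ C\Big(\frac kn\Big)^\beta\exp\Big(2\sum_{k\le i<n}\frac{w_i}i\Big).$$

*Proof:* We have $\pi_{nj}^{01}=e_n-\pi_{nj}^{00}$ and $\pi_{nj}^{10}=e_j-\pi_{nj}^{00}$. The maximizing sets in (1) satisfy $0\le F_1(A)-F_0(A)\le1$. Therefore
$$\Psi(e_n,e_j)-\pi_{nj}^{00}\le\Psi(\pi_{nj}^{01},\pi_{nj}^{10})\le\Psi(e_n,e_j).$$
By (9), we also have $0\le\Psi(\pi_{nj}^{00},\pi_{nj}^{11})\le e_n\,g(e_n/\gamma)$.

For $r\in[-1,1]$ and positive $z_1,\dots,z_n$, define
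$$L_r(z_1,\dots,z_n)=\left(1+\frac{2r}n\right)z_n-\frac2n\langle\Psi(z_n,z_j)\rangle.$$
By (8) and the preceding bounds,
$$L_{-g(e_n/\gamma)}(e_1,\dots,e_n)\le e_{n+1}\le L_{w_n}(e_1,\dots,e_n).$$
For fixed $r$ and $n\ge4$, the map $L_r$ is homogeneous of degree one and nondecreasing in every coordinate.

Since $g$ is bounded and monotone, (17) gives $\langle g((j/n)^\beta)\rangle=\beta/2+O(1/n)$. Hence, uniformly in $r$,
$$L_r(1^{-\beta},\dots,n^{-\beta})=(n+1)^{-\beta}\left(1+\frac{2r}n+O(n^{-2})\right).$$
In passing from $n$ to $n+1$, the quantity $\max_{j\le n}j^\beta e_j$ is therefore multiplied by at most $1+2w_n/n+Cn^{-2}$. Likewise, $\min_{j\le n}j^\beta e_j$ is multiplied by at least $1-2g(e_n/\gamma)/n-Cn^{-2}$.

Multiply the first estimates starting from $k$, where the maximum is at most $k^\beta$. Multiply the second starting from a fixed large index, where the minimum is positive. This gives the two bounds. ■

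**Proposition 3:** Let agents use pair sampling, and let the signals be symmetric with polynomial tails of order $K$.

(a) We have $e_n\ge n^{-\beta-o(1)}$. If the order is exact, then $e_n\ge cn^{-\beta}$.

(b) Suppose that
$$(K-1)\,(\beta+\min\{\beta,1\})<1.\tag{18}$$
Then $e_n=O(n^{-\beta})$. If the order is also exact, then
$$P(x_n\ne\theta)=\Theta(n^{-\beta}).$$

(c) Whether or not (18) holds, for every $0<\beta'<\min\{\beta,1/(K-1)\}$ we have $e_n\le n^{-\beta'}$ for infinitely many $n$.

*Proof:* (a) Since $g(e_i/\gamma)\to0$, the first claim follows from Lemma 5. If the order is exact, then $g(e_i/\gamma)=O(e_i^\kappa)$ by (11). Proposition 2 then shows that $\sum_i g(e_i/\gamma)/i$ converges, which gives the second claim.

(b) By (a) and $H_k\ge e_k^2$,
$$\max\{H_k,e_{2k}/k\}\ge k^{-\beta-\min\{\beta,1\}-o(1)}.$$
By Lemma 4 and (18), there is a $\delta\in(0,1)$ such that $f_m\ge m^{\delta-1}$ for all large even $m$. The corresponding intervals in Lemma 3 cover all large $n$. Hence $\sum_nw_n/n<\infty$, and Lemma 5 gives the upper bound. Part (a) supplies the matching lower bound.

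(c) Suppose instead that $e_n>n^{-\beta'}$ for all large $n$. If $w_n\to0$, Lemma 5 gives $e_n\le n^{-\beta+o(1)}$, a contradiction. So there is a fixed $\eta>0$ with $w_k\ge\eta$ for infinitely many $k$.

Take such a $k$, large, and let $Y$ be the fraction of wrong actions among the first $k-1$. Then $E[(1-q_k)Y]=w_ke_k\ge\eta e_k$, so
$$E\big[(1-q_k)\mathbf 1\{Y\ge\eta/2\}\big]\ge\eta e_k/2.$$
On the event $Y\ge\eta/2$, a fraction at least $c$ of the pairs in (5) consist of two wrong actions. Since $R_{ij}(0,0)\le1-e_1$, we have $1-q_k\ge c$ on that event. Thus $H_k\ge ce_k\ge ck^{-\beta'}$.

Put $m=2k$ and $\delta=(1-\kappa\beta')/2$. Lemma 4 gives $f_m\ge m^{\delta-1}$, so Lemma 3 applies. Use Lemma 5 between $\lceil m^{8/\lambda}\rceil$ and $n=\lfloor\exp(m^{\delta/4})\rfloor$. The sum of $w_i/i$ over this range is bounded by a constant, so
$$e_n\le Cm^{8\beta/\lambda}n^{-\beta}=n^{-\beta+o(1)}.$$
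This holds for arbitrarily large $n$, again a contradiction. ■

When the order is exact, Propositions 2 and 3 combine to give
$$0<\liminf_{n\to\infty}\frac{\log(1/e_n)}{\log n}\le\min\Big\{\beta,\frac1{K-1}\Big\}\le\limsup_{n\to\infty}\frac{\log(1/e_n)}{\log n}\le\beta.$$

## IV. An Example

We apply the results to a family of signals that contains the example of [1].

**Example 1.** For $\kappa>0$, let $F_1$ be the $\mathrm{Beta}(\kappa+1,\kappa)$ distribution and let $F_0$ be the $\mathrm{Beta}(\kappa,\kappa+1)$ distribution. Then $\ell(s)=(1-s)/s$, so the private belief equals the signal. The structure is symmetric, with exact order $K=\kappa+1$. By Propositions 1 and 2, one random observation gives $e_n=\Theta((\log n)^{-1/\kappa})$, while two give a polynomial rate for every $\kappa$.

The case $\kappa=1$ is the example of [1]. The general bounds of that paper have exponent $1/3$ here. Proposition 1 gives exponent 1, in agreement with the direct computation in [1]. For pair sampling, $g(y)=y/(1+y)$, so (17) reads
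$$\beta=2\int_0^1\frac{t^\beta}{1+t^\beta}\,dt.$$
At $\beta=2/3$, the right side equals $3\pi/2-4\approx0.712$. Hence $2/3<\beta<0.72$. Condition (18) fails, but Proposition 3 still shows that $e_n\le n^{-2/3}$ infinitely often and that $e_n\ge n^{-0.72}$ for all large $n$.

For $\kappa\le1/3$, condition (18) holds because $\beta<2$, and so $e_n=\Theta(n^{-\beta})$. As $\kappa\to0$, the $F_1$-mean of $1-s$, which is $\kappa/(2\kappa+1)$, tends to zero. Thus $g(y)\to1$ for every $y>0$. Since $\beta\ge2\int_0^1g(t^2)\,dt$, it follows that $\beta\to2$. For small $\kappa$, the expected total number of mistakes under pair sampling is therefore finite. With a single random observation, the expected number among the first $n$ agents is of order $n/(\log n)^{1/\kappa}$.

## V. Conclusion

We determined the optimal exponents for the two topologies of [1]. We then showed that, for symmetric signals, the logarithmic rate under random sampling comes from observing only one action. With two observations the rate is polynomial for every polynomial tail, and under (18) its exponent is the solution of (17).

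Three questions remain open. Our analysis of pair sampling uses symmetry to conclude that a disagreement favors the later action, and it does not cover asymmetric signals. It also does not cover samples of three or more, where a majority within the sample may suppress a correct minority. Finally, when (18) fails, we have identified the only possible limit of $\log(1/e_n)/\log n$ for exact tails, but we have not shown that the limit exists.
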